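\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\cL{{\mathcal L}}
\def\tx{\tilde{x}}
\def\bF{\bar{F}}
\def\bp{\bar{p}}
\def\hmu{\widehat{\mu}}
\def\hD{\widehat{\Delta}}
\def\eps{\varepsilon}
\def\de{{\rm d}}
\def\Reg{{\sf Regret}}

\title{A Short Regret Analysis for Dynamic Pricing in High-dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for a stream of products, each described by $d$ features, and observes only whether each product sells. Valuations are linear in the features up to noise, and at most $s_0$ coefficients are nonzero. Javanmard and Nazerzadeh showed that their Regularized Maximum Likelihood Pricing (RMLP) policy has regret $O(s_0\log d\cdot\log T)$ over $T$ periods.

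We give a short and elementary proof of this theorem. One comparison inequality replaces the log-likelihood by a linear function, after which the expected estimation error is bounded coordinate by coordinate. The bound holds for every sample size. It needs no restricted eigenvalue condition, no random matrix theory, and no division into good and bad events. It also dispenses with the strong log-concavity used in the original proof, and improves the dependence on the covariance of the features.
\end{abstract}

\section{Introduction}

A seller who does not know what customers are willing to pay has to learn it from their responses to posted prices. When products have many features, the unknown parameters may outnumber the customers, and learning is possible only if the parameters have some structure. Javanmard and Nazerzadeh~\cite{JN} studied this problem for valuations
\[
v_t=\theta_0\cdot x_t+\alpha_0+z_t\,,
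\]
where $x_t\in\reals^d$ is an observed feature vector, $z_t$ is noise, and $(\theta_0,\alpha_0)$ has at most $s_0$ nonzero entries. Their RMLP policy runs in episodes of doubling length and prices greedily from an $\ell_1$-regularized maximum likelihood estimate. Their main result~\cite[Theorem 4.1]{JN} is that its regret is $O(s_0\log d\cdot\log T)$.

The difficulty is to show that $n$ samples give an \emph{expected} squared error of order $s_0(\log d)/n$. The usual Lasso argument gives this rate only on a good event, and only once $n$ is large enough for the empirical covariance to have a restricted eigenvalue. Its bound on the probability of failure is about $1/d$ however large $n$ is, which alone would contribute $T/d$ to the regret. Long episodes therefore need a second analysis.

In this work, we bound the expectation directly. We take curvature from the expected log-likelihood, where Pinsker's inequality supplies it. We keep that curvature and the $\ell_1$ penalty inside the supremum that controls the sampling error, and replace the sampling error by a linear function. What remains is the maximization of $d+1$ quadratics in one variable.

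\subsection{Organization}
Sections~\ref{sec:model} and~\ref{sec:policy} recall the model and the policy. Section~\ref{sec:regret} states the regret bound, outlines its proof and compares it with the original one. The proof is in Section~\ref{sec:proof} and Appendices~\ref{app:est} and~\ref{app:lemmas}. The only result it quotes is Hoeffding's inequality. Appendix~\ref{app:small} is a supplement for a range of parameters that the statement in~\cite{JN} includes but the proof there does not reach.

\subsection{Related Work}
The tools we use are known. Our contribution is to combine them so that a single estimate gives the theorem.
\begin{description}
\item[Dynamic Pricing and Learning.]
The model, the policy, and the reduction from regret to squared estimation error are due to~\cite{JN}, and we know of no shorter proof of the theorem than the one given there. Xu and Wang~\cite{XW} obtain regret $O(d\log T)$ for an unregularized variant with no eigenvalue assumption, but do not exploit sparsity. Wang et al.~\cite{WWSC} treat the sparse problem with a different policy, using time-uniform martingale inequalities. Both papers use a positive lower bound on the curvature of the log-likelihood.

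\item[High Dimensional Statistics.] We draw on three lines of work.
\begin{itemize}
\item \emph{Lipschitz losses.} The closest earlier analysis is that of van de Geer~\cite{vdG}; see also~\cite{ACL}. She combines curvature of the population loss with symmetrization and contraction, and then uses Bousquet's inequality and an iterative localization. The result is a high-probability bound. At the regularization level of RMLP, the bound on the failure probability again does not vanish with $n$.
\item \emph{Offset processes.} Lemma~\ref{lem:compare} merges classical symmetrization with the contraction principle~\cite{LT}, in the form of Meir and Zhang~\cite{MZ} that allows an additive term. The idea of keeping a negative quadratic inside the supremum, in place of localization, appears in~\cite{LR,LRS}; see also~\cite{KRV}.
\item \emph{Soft thresholding.} Lemma~\ref{lem:threshold} is a version of the risk calculation of Donoho and Johnstone~\cite{DJ}, which also underlies~\cite{CRPW,OH}. Bounds in expectation for the least squares Lasso, under restricted eigenvalue conditions on the design, are proved in~\cite{BLT}.
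\end{itemize}
\end{description}

\subsection{Notations}
We write $a\cdot b$ for the inner product, $\|a\|_p$ for the $\ell_p$ norm, and $\|a\|_0$ for the size of the support of $a$. The vector $a_S$ consists of the coordinates of $a$ in $S$, and $r_+=\max(r,0)$. The symbols $\eps_1,\eps_2,\dotsc$ denote independent uniform signs, independent of everything else. Throughout, $d\ge2$, $T\ge 2$ and $s_0\ge1$. Numbered references to~\cite{JN} follow its arXiv version.

\section{Choice model}\label{sec:model}
Let $\mu_0=(\theta_0,\alpha_0)$, $\tx_t=(x_t,1)$ and $m_t=\mu_0\cdot\tx_t$, so that $v_t=m_t+z_t$. The noise terms are i.i.d.\ and independent of the features. They have a known distribution function $F$ with density $f=F'$, and we put $\bF=1-F$. In period $t$ the seller sees $x_t$ and posts a price $p_t$. She then observes $y_t=+1$ if $v_t\ge p_t$, and $y_t=-1$ otherwise.

\subsection{Technical assumptions}
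The assumptions are those of~\cite{JN}. We have $\|x_t\|_\infty\le1$, $\|\mu_0\|_0\le s_0$ and $\|\mu_0\|_1\le W$. The seller knows $W$ but not $s_0$.

\begin{assumption}\label{ass1}
$F$ is strictly increasing, and both $\log F$ and $\log\bF$ are concave.
\end{assumption}

\begin{assumption}\label{ass2}
The $x_t$ are i.i.d.\ with mean zero, and their covariance $\Sigma$ has all its eigenvalues in $[C_{\min},C_{\max}]$, where $C_{\min}>0$.
\end{assumption}

Note that $C_{\min}\le 1$ and $\E(\tx_t\tx_t^{\sf T})={\rm diag}(\Sigma,1)$. Hence, for all $\Delta\in\reals^{d+1}$,
\begin{equation}\label{eq:norm}
\|\Delta\|_X^2\equiv\Delta^{\sf T}\,\E(\tx_t\tx_t^{\sf T})\,\Delta\ \ge\ C_{\min}\|\Delta\|_2^2\,.
\end{equation}

\subsection{Clairvoyant policy and performance metric}
When $m_t=m$, the price $p$ earns $r_m(p)=p\bF(p-m)$ in expectation. As we verify in Lemma~\ref{lem:price}, the best price is
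\[
g(m)=m+\varphi^{-1}(-m)\,,\qquad\text{where}\quad \varphi(v)=v-\bF(v)/f(v)\,,
\]
and $g$ is positive and nondecreasing. A seller who knew $\mu_0$ would post $p_t^*=g(m_t)$. The regret is
\[
\Reg(T)=\sup\ \E\sum_{t=1}^T\Big(p_t^*\,\ind(v_t\ge p_t^*)-p_t\,\ind(v_t\ge p_t)\Big)\,,
\]
with the supremum over all parameters and feature distributions that satisfy the assumptions.

\section{The Regularized Maximum Likelihood Pricing (RMLP) Policy}\label{sec:policy}
Let $\tau_k=2^{k-1}$. Episode $k$ consists of the $\tau_k$ periods $\tau_k\le t<\tau_{k+1}$. Write $G_t=\bF$ if $y_t=+1$ and $G_t=F$ if $y_t=-1$. The policy posts $p_1=0$. At the end of episode $k$ it computes
\begin{equation}\label{eq:ML}
\hmu^{k+1}\in\underset{\|\mu\|_1\le W}{\arg\min}\ \big\{\cL(\mu)+\lambda_{k+1}\|\mu\|_1\big\}\,,\qquad
\cL(\mu)=-\frac1{\tau_k}\sum_{t=\tau_k}^{\tau_{k+1}-1}\log G_t(p_t-\mu\cdot\tx_t)\,,
\end{equation}
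and throughout episode $k+1$ it posts $p_t=g(\hmu^{k+1}\cdot\tx_t)$. The regularization level is
\begin{equation}\label{eq:lambda}
\lambda_{k+1}=4u\sqrt{(\log d)/\tau_k}\,.
\end{equation}

The purpose of the constant $u$ is to bound the slope of the log-likelihood. All prices $p_t$ and $p_t^*$ lie in $[0,\bp]$, where $\bp=g(W)$. So every argument of $G_t$ in~\eqref{eq:ML} lies in $J=[-W,W+\bp]$. Define
\[
u_J=\max_{v\in J}\,\max\Big\{\frac{f(v)}{F(v)},\frac{f(v)}{\bF(v)}\Big\}\,,\qquad
u_W=\max_{|v|\le 3W}\,\max\Big\{\frac{f(v)}{F(v)},\frac{f(v)}{\bF(v)}\Big\}\,.
\]
The analysis in~\cite{JN} works with the price bound $\bp\le 2W$ and takes $u=u_W$. Under that bound, $J\subseteq[-3W,3W]$ and so $u_W\ge u_J$.

\section{Regret analysis}\label{sec:regret}
Set $\gamma=\min_{v\in J}f(v)^2$ and $A=u_J+\bp\,u_J^2/2$. These positive constants depend only on $F$ and $W$.

\begin{theorem}[Regret Upper Bound]\label{thm:regret}
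Under Assumptions~\ref{ass1} and~\ref{ass2}, RMLP with any constant $u\ge u_J$ satisfies
\[
\Reg(T)\ \le\ A\bp^2+\frac{160\,A u^2}{\gamma^2C_{\min}}\,s_0\log d\cdot\log_2T\ =\ O(s_0\log d\cdot\log T)\,.
\]
\end{theorem}

The proof, which begins in Section~\ref{sec:proof}, has four steps.
\begin{enumerate}
\item By optimality and Pinsker's inequality, the estimation error $\hD$ obeys $\gamma\|\hD\|_X^2\le\sup(Z-\Psi)$. Here $Z$ is the sampling error of the log-likelihood, and $\Psi$ is a deterministic sum of functions of single coordinates.
\item The expected supremum can only increase if $Z(\Delta)$ is replaced by $\xi\cdot\Delta$, where $\xi$ is $2u$ times an average of the feature vectors with random signs.
\item The new supremum splits over coordinates. Each coordinate in the support of $\mu_0$ contributes $O(\lambda^2)$ in expectation, and each other coordinate contributes $O(\lambda^2/d)$.
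\item Lost revenue is at most quadratic in the pricing error. So each of the $O(\log T)$ episodes costs $O(s_0\log d)$.
\end{enumerate}

\subsection{Comparison with the original proof}
The proof in~\cite{JN} distinguishes three ranges of the episode length $n$. For $n\lesssim s_0\log d$ it uses a trivial bound. For $s_0\log d\lesssim n\lesssim d$ it uses a Lasso oracle inequality, which rests on quoted results that transfer a restricted eigenvalue condition to the sample (Proposition 8.1 and Appendix A there). For $n\gtrsim d$ it uses a quoted bound on the smallest singular value of a random matrix, a second error bound, and a decomposition into three events (Proposition 8.3 and Appendix B there). Steps 1--3 replace all of this, and the empirical covariance never appears.

The shorter argument also gives a little more. The factor $C_{\max}/C_{\min}^2$ becomes $1/C_{\min}$, and $f$ need not be differentiable. Further, the original bound is divided by $\ell_W^2$, where $\ell_W$ is the infimum of $-(\log F)''$ and $-(\log\bF)''$ on $[-3W,3W]$. Assumption~\ref{ass1} allows $\ell_W=0$, as Laplace noise shows, whereas $\gamma$ is always positive.

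\subsection{Role of the price bound}
In~\cite{JN}, the price bound $2W$ is deduced from $g(v)\le2|v|$. That inequality fails near zero, since $g(0)>0$. In fact $\bp\le 2W$ holds exactly when $2Wf(W)\ge\bF(W)$. This is true for all large $W$, and for standard Gaussian noise $W\ge1/2$ suffices. For small $W$, however, $u_W$ may be less than $u_J$. The natural correction is to take $u=u_J$, which Theorem~\ref{thm:regret} covers for every $W$. For completeness, we show that the uncorrected choice works too.

\begin{theorem}\label{thm:small}
Under Assumptions~\ref{ass1} and~\ref{ass2}, RMLP with $u=u_W$ has regret at most $C s_0\log d\cdot\log T/C_{\min}$ even if $u_W<u_J$. The constant $C$ depends only on $F$ and $W$.
\end{theorem}

The proof uses the same lemmas and is given in Appendix~\ref{app:small}.

\section{Proof of Theorem~\ref{thm:regret}}\label{sec:proof}
Steps 1--3 of the outline yield the following bound, which we prove in Appendix~\ref{app:est}.

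\begin{proposition}[Estimation Error]\label{pro:est}
Under the hypotheses of Theorem~\ref{thm:regret}, for every $k\ge1$,
\[
\E\|\hmu^{k+1}-\mu_0\|_X^2\le\frac{5s_0\lambda_{k+1}^2}{\gamma^2C_{\min}}\,.
\]
\end{proposition}

Step 4 uses some elementary facts about prices, checked in Appendix~\ref{app:price}.

\begin{lemma}\label{lem:price}
Under Assumption~\ref{ass1}, the following hold.
\begin{enumerate}
\item[(i)] The density $f$ is positive and continuous.
\item[(ii)] The function $g$ is well defined, positive, nondecreasing and $1$-Lipschitz, and $g(m)$ maximizes $r_m$.
\item[(iii)] The density is Lipschitz on $J$, and $r_m(g(m))-r_m(p)\le A(p-g(m))^2$ for $|m|\le W$ and $p\in[0,\bp]$.
\end{enumerate}
\end{lemma}

Let $e_k=\E(p_t-p_t^*)^2$, which is the same for all periods $t$ of episode $k$. Given $x_t$ and the past, the expected loss in period $t$ is $r_{m_t}(p_t^*)-r_{m_t}(p_t)$. By part (iii), the expected loss over $T$ periods is at most
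\begin{equation}\label{eq:sum}
A\sum_{k=1}^{\lfloor\log_2T\rfloor+1}\tau_ke_k\,.
\end{equation}
Clearly $\tau_1e_1\le\bp^2$. For $k\ge1$, the features of episode $k+1$ are independent of $\hmu^{k+1}$, and $g$ is $1$-Lipschitz. Proposition~\ref{pro:est} and~\eqref{eq:lambda} therefore give
\begin{equation}\label{eq:episode}
\tau_{k+1}e_{k+1}\le2\tau_k\,\E\|\hmu^{k+1}-\mu_0\|_X^2\le\frac{160\,u^2s_0\log d}{\gamma^2C_{\min}}\,.
\end{equation}
Substituting in~\eqref{eq:sum} proves the theorem.\qed

\section{Conclusion}
The logarithmic regret of RMLP follows from one bound on the expected estimation error, valid for episodes of every length. That bound uses two properties of the loss: it is Lipschitz in $\mu\cdot\tx_t$, and its expectation grows quadratically around $\mu_0$. Convexity is not among them, so the argument may be useful for noise that is not log-concave. We have not addressed the gap between this upper bound and the lower bound in~\cite[Theorem 5.1]{JN}.

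\appendix

\section{Proof of Proposition~\ref{pro:est}}\label{app:est}
Fix $k$ and condition on the episodes before the $k$-th. Put $n=\tau_k$ and $\lambda=\lambda_{k+1}$, and number the periods of episode $k$ as $1,\dotsc,n$. The price $p_t$ is now a fixed function of $x_t$, so the triples $(x_t,p_t,y_t)$ are i.i.d. Let $S$ be the support of $\mu_0$, let $\kappa=\gamma C_{\min}$, and define
\[
\Psi(\Delta)=\kappa\|\Delta\|_2^2+\lambda\|\Delta\|_1-2\lambda\|\Delta_S\|_1\,.
\]
We use two lemmas, both proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Comparison]\label{lem:compare}
Let $Q$ be a continuous function on a nonempty compact set $K\subset\reals^{d+1}$. Let $(h_t,V_t)$, $1\le t\le n$, be independent pairs, each consisting of a bounded random function on $K$ and a bounded random vector. If $|h_t(a)-h_t(b)|\le|V_t\cdot(a-b)|$ for all $a,b\in K$, then
\[
\E\sup_{a\in K}\Big\{\sum_{t=1}^n\big(\E h_t(a)-h_t(a)\big)-Q(a)\Big\}\le
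\E\sup_{a\in K}\Big\{2\sum_{t=1}^n\eps_tV_t\cdot a-Q(a)\Big\}\,.
\]
\end{lemma}

\begin{lemma}[Thresholding]\label{lem:threshold}
Let $\xi\in\reals^{d+1}$ be a random vector with $\prob(|\xi_j|>r\lambda)\le2d^{-r^2}$ for all $j$ and all $r>0$. Then
$\E\sup_{\Delta\in\reals^{d+1}}\{\xi\cdot\Delta-\Psi(\Delta)\}\le5s_0\lambda^2/\kappa$.
\end{lemma}

Let $\Theta=\{\Delta:\|\mu_0+\Delta\|_1\le W\}$ and $w_t=p_t-m_t$. For $\Delta\in\Theta$, write
\[
D(\Delta)\equiv\cL(\mu_0+\Delta)-\cL(\mu_0)=\frac1n\sum_{t=1}^n\ell_t(\tx_t\cdot\Delta)\,,\qquad
\ell_t(a)=\log\frac{G_t(w_t)}{G_t(w_t-a)}\,.
\]
Let $\bar D(\Delta)=\E D(\Delta)$ and $Z=\bar D-D$. Recall that $w_t$ and $w_t-\tx_t\cdot\Delta$ lie in $J$.

\paragraph{Step 1.} Given $x_t$, no sale occurs with probability $q=F(w_t)$. With $q'=F(w_t-\tx_t\cdot\Delta)$, the conditional mean of $\ell_t(\tx_t\cdot\Delta)$ is
\[
q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}=\int_q^{q'}\frac{r-q}{r(1-r)}\,\de r\ge2(q-q')^2\ge2\gamma(\tx_t\cdot\Delta)^2\,.
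\]
The first inequality is Pinsker's, and follows from $r(1-r)\le1/4$. By~\eqref{eq:norm},
\begin{equation}\label{eq:curv}
\bar D(\Delta)\ge\gamma\|\Delta\|_X^2+\kappa\|\Delta\|_2^2\,.
\end{equation}
Suppose that $\Delta\in\Theta$ and that the objective in~\eqref{eq:ML} is no larger at $\mu_0+\Delta$ than at $\mu_0$. Then
\[
D(\Delta)\le\lambda\|\mu_0\|_1-\lambda\|\mu_0+\Delta\|_1\le2\lambda\|\Delta_S\|_1-\lambda\|\Delta\|_1\,.
\]
Subtracting this from~\eqref{eq:curv}, we obtain
\begin{equation}\label{eq:basic}
\gamma\|\Delta\|_X^2\le Z(\Delta)-\Psi(\Delta)\,.
\end{equation}
In particular, \eqref{eq:basic} holds for $\hD=\hmu^{k+1}-\mu_0$.

\paragraph{Step 2.} Since $u\ge u_J$, the function $\log G_t$ is $u$-Lipschitz on $J$. So Lemma~\ref{lem:compare} applies on $\Theta$, with $h_t(\Delta)=\ell_t(\tx_t\cdot\Delta)/n$ and $V_t=u\tx_t/n$. It gives
\begin{equation}\label{eq:linear}
\gamma\,\E\|\hD\|_X^2\le\E\sup_{\Delta\in\Theta}\{Z(\Delta)-\Psi(\Delta)\}\le\E\sup_{\Delta\in\Theta}\{\xi\cdot\Delta-\Psi(\Delta)\}\,,\qquad
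\xi=\frac{2u}n\sum_{t=1}^n\eps_t\tx_t\,.
\end{equation}

\paragraph{Step 3.} Let $Y$ be an average of $n$ independent centered variables, each confined to an interval of length $L$. Hoeffding's inequality~\cite{Hoe} states that, for $r>0$,
\begin{equation}\label{eq:hoeffding}
\prob(|Y|>r\lambda)\le2\exp(-2nr^2\lambda^2/L^2)=2d^{-32u^2r^2/L^2}\,.
\end{equation}
Each $\xi_j$ is such an average, with $L=4u$. By Lemma~\ref{lem:threshold}, the last expectation in~\eqref{eq:linear} is at most $5s_0\lambda^2/\kappa$. Dividing by $\gamma$ and averaging over the earlier episodes completes the proof.\qed

\section{Proof of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:price}}\label{app:price}
(i) The regularity of $f$ is known~\cite{DKW}; we include the argument. By Assumption~\ref{ass1}, we have $0<F<1$, the ratio $f/F$ is nonincreasing, and $f/\bF$ is nondecreasing. If $f(a)=0$, then $f$ vanishes on $[a,\infty)$, which is impossible because $F$ is strictly increasing. So $f>0$, and for $a<b$,
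\begin{equation}\label{eq:sandwich}
\frac{\bF(b)}{\bF(a)}\le\frac{f(b)}{f(a)}\le\frac{F(b)}{F(a)}\,.
\end{equation}
Hence $f$ is continuous.

(ii) The function $\varphi$ is continuous, and $\varphi(b)-\varphi(a)\ge b-a$ for $a<b$. So $\varphi^{-1}$ is defined on $\reals$, increasing and $1$-Lipschitz. It follows that $g$ is nondecreasing and $1$-Lipschitz. The derivative
\[
r_m'(p)=\bF(p-m)-pf(p-m)=-f(p-m)\big(\varphi(p-m)+m\big)
\]
is positive for $p<g(m)$ and negative for $p>g(m)$. Thus $g(m)$ is the maximizer, and $g(m)>0$ because $r_m'(0)>0$.

(iii) On $J$ we have $f\le u_J$, and $\log f$ is $u_J$-Lipschitz by~\eqref{eq:sandwich}. So $f$ is $u_J^2$-Lipschitz on $J$. Therefore $r_m'$ is Lipschitz on $[0,\bp]$ with constant $2u_J+\bp\,u_J^2=2A$. It vanishes at $g(m)$, and integrating it from $p$ to $g(m)$ gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:compare}}
We replace the summands one at a time. To replace the $t$-th, condition on all variables with other indices and absorb their summands into $Q$. It thus suffices to treat $n=1$, and we drop the index.

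Let $(h',V')$ be an independent copy of $(h,V)$. By Jensen's inequality, the left-hand side is at most $M=\E\sup(h'-h-Q)$. Exchanging $h$ and $h'$ does not change $M$. Adding the two expressions for $M$ gives
\begin{align*}
2M&=\E\sup_{a,b}\big\{h'(a)-h'(b)-h(a)+h(b)-Q(a)-Q(b)\big\}\\
&\le\E\sup_{a,b}\big\{|V'\cdot(a-b)|+|V\cdot(a-b)|-Q(a)-Q(b)\big\}\\
&\le\E\sup_{a,b}\big\{2|V\cdot(a-b)|-Q(a)-Q(b)\big\}\,.
\end{align*}
The last step holds because the second bracket is the average of the third bracket and its copy with $V'$ in place of $V$. By symmetry in $a$ and $b$, we may remove the absolute value in the last line. That line then equals
\[
\E\sup_a\{2V\cdot a-Q(a)\}+\E\sup_b\{-2V\cdot b-Q(b)\}=2\,\E\sup_a\{2\eps V\cdot a-Q(a)\}\,,
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:threshold}}
Let $c_j=(|\xi_j|-\lambda)_++2\lambda\,\ind(j\in S)$. For every $\Delta$,
\[
\xi\cdot\Delta-\Psi(\Delta)\le\sum_{j=1}^{d+1}\big(c_j|\Delta_j|-\kappa\Delta_j^2\big)\le\frac1{4\kappa}\sum_{j=1}^{d+1}c_j^2
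\le\frac{2s_0\lambda^2}{\kappa}+\frac1{2\kappa}\sum_{j=1}^{d+1}(|\xi_j|-\lambda)_+^2\,.
\]
Since $(1+r)^2\ge1+r^2$ for $r\ge0$,
\[
\E(|\xi_j|-\lambda)_+^2=\lambda^2\int_0^\infty2r\,\prob\big(|\xi_j|>(1+r)\lambda\big)\,\de r
\le\frac{\lambda^2}d\int_0^\infty4r\,d^{-r^2}\,\de r=\frac{2\lambda^2}{d\log d}\,.
\]
The lemma follows because $(d+1)/(d\log d)\le3\le 3s_0$.\qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
We keep the notation of Appendix~\ref{app:est}, with $u=u_W$. Only Step 2 used $u\ge u_J$. To replace it, we show that $4u$ bounds the slope of the log-likelihood at the \emph{optimal} price, and we charge the discrepancy to the pricing error $e_k$. Below, $B$, $\delta$ and the $C_i$ are positive constants that depend only on $F$ and $W$.

\paragraph{The slope at the optimal price.} Let $H=f/F+f/\bF=f/(F\bF)$. We claim that
\begin{equation}\label{eq:H}
H(p_t^*-m_t)\le4u\,.
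\end{equation}
Put $a=-m_t\in[-W,W]$ and $p=p_t^*$. Then $f(a)\le u\bF(a)$, and $f/F\le u$ on $[a,\infty)$. By~\eqref{eq:sandwich}, $f\le ue^{up}\bF(a)$ on $[a,a+p]$. The first order condition $\bF(a+p)=pf(a+p)$ now gives
\[
\bF(a)=\int_a^{a+p}f(v)\,\de v+pf(a+p)\le2up\,e^{up}\bF(a)\,.
\]
As $\frac23e^{1/3}<1$, this forces $up>1/3$. Hence $H(a+p)\le u+1/p\le4u$.

\paragraph{Removing the linear part.} Define $b_t=H(p_t^*-m_t)\big(\bF(w_t)-\ind(y_t=1)\big)$, so that $\E(b_t\,|\,x_t)=0$. Differentiating $\ell_t$ gives
\[
\ell_t'(a)=H(w_t-a)\big(\bF(w_t-a)-\ind(y_t=1)\big)\,.
\]
By Lemma~\ref{lem:price}, $H$ and $\bF$ are Lipschitz on $J$. So there is a constant $B$ such that $|\ell_t'(a)-b_t|\le B(|a|+|p_t-p_t^*|)$ whenever $w_t-a\in J$.

Let $\delta=\min\{1,u/(8BW)\}$. As $\Delta$ ranges over the convex set $\delta\Theta\subseteq\Theta$, the value $a=\tx_t\cdot\Delta$ ranges over a subinterval of $[-2W\delta,2W\delta]$. On that interval, $\ell_t(a)-b_ta$ is Lipschitz with constant $u/4+B|p_t-p_t^*|$.

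Define $Z_1$ in the same way as $Z$, with $\ell_t(a)-b_ta$ in place of $\ell_t(a)$, and let $\zeta=-\frac1n\sum_tb_t\tx_t$. Then $Z(\Delta)=\zeta\cdot\Delta+Z_1(\Delta)$. The objective in~\eqref{eq:ML} is convex, so~\eqref{eq:basic} also holds for $\delta\hD$. (Convexity is used to localize in a similar way in~\cite{vdG}.) Therefore
\begin{equation}\label{eq:split}
\gamma\delta^2\|\hD\|_X^2\le\frac34\sup_{\Delta\in\delta\Theta}\Big\{\frac43\zeta\cdot\Delta-\Psi(\Delta)\Big\}
+\frac14\sup_{\Delta\in\delta\Theta}\big\{4Z_1(\Delta)-\Psi(\Delta)\big\}\,.
\end{equation}

By~\eqref{eq:H}, conditionally on the features, the bound~\eqref{eq:hoeffding} applies to $\frac43\zeta_j$ with $L=16u/3$. It gives the tail $2d^{-9r^2/8}$. By Lemma~\ref{lem:threshold}, the first supremum has mean at most $5s_0\lambda^2/\kappa$.

For the second supremum, apply Lemma~\ref{lem:compare} with $V_t=(u+4B|p_t-p_t^*|)\tx_t/n$. This replaces $4Z_1(\Delta)$ by $(\xi+8B\eta)\cdot\Delta$, where $\xi$ is as in~\eqref{eq:linear} and $\eta=\frac1n\sum_t\eps_t|p_t-p_t^*|\tx_t$. Since $\|\Delta\|_1\le2W$, Step 3 shows that the mean is at most $5s_0\lambda^2/\kappa+16BW\,\E\|\eta\|_\infty$.

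\paragraph{Summing over episodes.} For fixed vectors $a_t\in\reals^{d+1}$, the sub-Gaussian maximal inequality~\cite[Section 2.5]{BLM} gives
\[
\E\Big\|\sum_t\eps_ta_t\Big\|_\infty\le\Big(2\log(2d+2)\sum_t\|a_t\|_\infty^2\Big)^{1/2}.
\]
We apply it given the data, and then average over the data, including the earlier episodes. By Jensen's inequality and $2d+2\le d^3$, we get $\E\|\eta\|_\infty\le\sqrt{6e_k(\log d)/\tau_k}$. As in~\eqref{eq:episode}, $e_{k+1}\le\E\|\hD\|_X^2$. So~\eqref{eq:split} yields
\[
e_{k+1}\le\frac{C_1s_0\log d}{C_{\min}\tau_k}+C_2\sqrt{\frac{e_k\log d}{\tau_k}}
\le\frac{C_3s_0\log d}{C_{\min}\tau_k}+\frac{e_k}4\,.
\]
Multiplying by $\tau_{k+1}=2\tau_k$ gives $\tau_{k+1}e_{k+1}\le2C_3s_0(\log d)/C_{\min}+\tau_ke_k/2$. By induction, $\tau_ke_k\le\bp^2+4C_3s_0(\log d)/C_{\min}$ for all $k$. The theorem follows from~\eqref{eq:sum}.\qed

\end{document}
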